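# An Additive Uniform Concentration Inequality for Symmetric Two-Sample Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform concentration inequalities of Maurer and Pontil (2019) and Ni and Huo (2024) involve a product: the interaction seminorm $J$ of a statistic times the complexity of a class of transforms. Standard two-sample statistics are invariant under reordering each sample, a property those inequalities do not use. We ask what the right inequality is under this invariance.

For transforms into $[0,1]^d$, we show that the product can be replaced by a sum. With $N$ observations and Rademacher complexity at most $R\ge\sqrt N$, the deviation is of order at most $R/N$ plus an interaction term. This term is absent for $d=1$, is $\sqrt{\log(eJ)/N}$ for $d=2$, and passes through three regimes for $d\ge3$. Our lower bounds match up to constants, except in a transitional range for $d\geq 3$ where the gap is at most $\sqrt{\log(eJ)}$. As an application, for $R=\sqrt N$ and $d\ge3$, the generalized maximum mean discrepancy has worst-case uniform deviation of exact order $N^{-d/(4d-4)}$.

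## 1 Introduction

Many learning procedures transform two samples and then optimize a statistic that compares them. Their analysis requires the statistic to stay near its mean for all transforms at once.

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be two independent i.i.d. samples, pooled into a vector $Z$ of length $N=m+n$. Let $\mathcal U=[0,1]^d$, and let $\mathcal H$ be a class of pairs $h=(h_{\mathcal X},h_{\mathcal Y})$ of measurable maps into $\mathcal U$. Write
$$h(Z)=(h_{\mathcal X}(X_1),\dots,h_{\mathcal X}(X_m),h_{\mathcal Y}(Y_1),\dots,h_{\mathcal Y}(Y_n)),\qquad \mathcal H(Z)=\{h(Z):h\in\mathcal H\}.$$
We take $\mathcal H$ finite. The bounds do not involve its cardinality, so they extend to countable classes and to classes separable in the uniform norm. For $f:\mathcal U^N\to\mathbb R$, we study
$$\operatorname{Dev}(f,\mathcal H)=\mathbb E\max_{h\in\mathcal H}\big|f(h(Z))-\mathbb Ef(h(Z))\big|.$$

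Let $D^i_{uv}f(z)$ be the value of $f$ with $z_i$ set to $u$, minus its value with $z_i$ set to $v$. In the normalization of Ni and Huo (2024),
$$M_{\rm Lip}(f)=N\max_i\sup\frac{D^i_{uv}f(z)}{\|u-v\|},\qquad J_{\rm Lip}(f)=N^2\max_{i\ne j}\sup\frac{D^j_{yy'}D^i_{uv}f(z)}{\|u-v\|}.$$
We call $f$ *symmetric* if it is invariant under permutations of $I_1=\{1,\dots,m\}$ and of $I_2=\{m+1,\dots,N\}$.

Our question is this: **for symmetric statistics, must $J_{\rm Lip}$ multiply the complexity of $\mathcal H$, and if not, what does it cost?** We give three results.

1. *An additive inequality.* In fixed dimension, the coefficient of the complexity depends only on $M_{\rm Lip}$, and the cost of $J_{\rm Lip}$ is a separate, sublinear term.
2. *Lower bounds.* Every exponent in this inequality is optimal.
3. *Kernel selection.* We bound the deviation of hard and soft maxima of kernel statistics over arbitrarily large families of Lipschitz kernels.

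Section 2 gives motivating examples, and Section 3 reviews earlier inequalities. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. All proofs are in Appendix A. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$.

## 2 Motivation

Large interactions arise as soon as a kernel is chosen from the data.

### 2.1 Generalized MMD

Let $\mu,\nu$ be the empirical measures of the two transformed samples. For a positive semidefinite kernel $\kappa$, the biased estimator of the maximum mean discrepancy (MMD) is given by
$$\widehat\gamma_\kappa^2=\iint\kappa\,d(\mu-\nu)\,d(\mu-\nu).$$
The generalized MMD of Sriperumbudur et al. (2009) is $\widehat\gamma_{\mathcal K}=\sup_{\kappa\in\mathcal K}\widehat\gamma_\kappa$. A supremum preserves symmetry and bounds on $M_{\rm Lip}$, but it does not preserve bounds on $J_{\rm Lip}$.

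### 2.2 Soft kernel selection

In the spirit of Biggs, Schrab and Gretton (2023), one may instead fix a prior $\pi$ on kernels and use
$$f_\lambda=\lambda^{-1}\log\int\exp(\lambda\widehat\gamma_\kappa^2)\,d\pi(\kappa),\qquad\lambda\ge1.\tag{2.1}$$
The natural bound on $J_{\rm Lip}(f_\lambda)$ is of order $\lambda$. A multiplicative inequality therefore charges $\lambda$ times the complexity of $\mathcal H$.

## 3 Earlier inequalities and their limits

For a Euclidean set $T$, let $\mathcal R(T)=\mathbb E\sup_{t\in T}\langle\varepsilon,t\rangle$ and $\mathcal G(T)=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$, where $\varepsilon$ has independent uniform signs and $\xi$ is standard Gaussian. Recall that $\mathcal R(T)\le\sqrt{\pi/2}\,\mathcal G(T)$.

### 3.1 Maurer and Pontil (2019), Ni and Huo (2024)

Building on Maurer and Pontil, Ni and Huo prove a two-sample inequality whose expectation form gives
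$$\operatorname{Dev}(f,\mathcal H)\lesssim\big(M_{\rm Lip}(f)+J_{\rm Lip}(f)\big)\frac{\mathbb E\mathcal G(\mathcal H(Z))}{N}+\frac{M_{\rm Lip}(f)}{\sqrt N}.\tag{3.1}$$
It needs no symmetry, and the constant in its first term does not depend on $d$.

### 3.2 Chu and Raginsky (2023)

Extending the chain rule of Maurer (2016), Chu and Raginsky (Theorem 2) bound the Rademacher complexity of all Lipschitz functions composed with a given class. Boedihardjo (2024) has related bounds for linear projections. By transport duality, their theorem gives, for symmetric $f$ with $M_{\rm Lip}(f)\le1$,
$$\operatorname{Dev}(f,\mathcal H)\lesssim\frac{\mathbb E\mathcal R(\mathcal H(Z))}N+\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\log N,&d=2,\\ N^{-1/d},&d\ge3.\end{cases}\tag{3.2}$$

### 3.3 Why a new inequality is needed

Inequality (3.2) already settles $d=1$, and we claim no novelty in that case. For $d\ge2$, the better of (3.1) and (3.2) is still not optimal. For example, take $d=3$, complexity $\sqrt N$, and $J_{\rm Lip}=N^{1/6}$. Both inequalities give $N^{-1/3}$, while the true worst-case order is $N^{-4/9}(\log N)^{2/9}$.

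## 4 Main result: An additive inequality and its optimality

### 4.1 Main result

For $1\le J\le2N$ and $\sqrt N\le R\le N$, let $\Delta(J,R)$ be the supremum of $\operatorname{Dev}(f,\mathcal H)$ over all sampling distributions, symmetric statistics and classes satisfying
$$M_{\rm Lip}(f)\le1,\qquad J_{\rm Lip}(f)\le J,\qquad\mathbb E\mathcal R(\mathcal H(Z))\le R.\tag{4.1}$$
Since $J_{\rm Lip}\le2NM_{\rm Lip}$ always holds, $J=2N$ imposes no second-order condition. Define
$$\psi(K)=\begin{cases}1,&d=1,\\ \sqrt{\log(eK)},&d=2,\\ K^{1/2-1/d},&d\ge3,\end{cases}\qquad\Lambda=(\log(eJ))^{1+1/d},$$
and
$$K_1=J^2\Lambda,\qquad K_2=(NJ^2\Lambda^2)^{1/3},\qquad K_3=R^{d/(d-1)},$$
with $K_3=\infty$ when $d=1$.

**Theorem 4.1.** *For all $m,n\ge1$,*
$$\Delta(J,R)\lesssim\frac RN+\frac{\psi(\min\{K_1,K_2,K_3\})}{\sqrt N}.\tag{4.2}$$
*Under (4.1), with probability at least $1-\delta$, the maximal deviation exceeds its expectation by at most $\sqrt{d\log(1/\delta)/(2N)}$.*

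**Theorem 4.2.** *Let $m=n$.*

1. *For $d\le2$, the reverse of (4.2) holds.*
2. *For $d\ge3$, the reverse of (4.2) holds with $\Lambda$ replaced by $1$.*
3. *For $d\ge3$ and $\alpha\in(0,1)$, the reverse of (4.2) holds without modification whenever $\min\{K_1,K_2\}\le K_3^{1-\alpha}$. The constant then also depends on $\alpha$.*

*These statements remain true with $\mathcal G$ in place of $\mathcal R$ in (4.1).*

### 4.2 Discussion: The regimes

For $m=n$, the theorems give
$$\Delta(J,R)\asymp\frac RN+\sqrt{\frac{\log(eJ)}N}\quad(d=2),\qquad\Delta(2N,R)\asymp\frac RN+\frac{R^{(d-2)/(2d-2)}}{\sqrt N}\quad(d\ge3).$$
For $d\ge3$ and $R=\sqrt N$, the orders up to logarithms are as follows.

| Range of $J$ | Order of $\Delta(J,\sqrt N)$ |
|---|---|
| $J\le N^{1/4}$ | $J^{(d-2)/d}N^{-1/2}$ |
| $N^{1/4}\le J\le N^{(d+2)/(4d-4)}$ | $(NJ^2)^{(d-2)/(6d)}N^{-1/2}$ |
| $J\ge N^{(d+2)/(4d-4)}$ | $N^{-d/(4d-4)}$ |

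Part 3 of Theorem 4.2 shows that even the power of the logarithm is correct away from the last transition. By part 2, the gap between our bounds is always $O(\sqrt{\log(eJ)})$.

### 4.3 Discussion: Why symmetry helps

A symmetric statistic changes little on average when a block of nearby observations is replaced by copies of a random member. Its influence functions are therefore close to averages of influence functions at samples with few distinct values. These form a small class that does not depend on $\mathcal H$. Composing this class with $\mathcal H$ adds the two complexities.

The replacement argument combines Maurey's empirical method (Pisier, 1981) with Lindeberg's method. Measuring a nonlinear function by the width of its gradients is familiar from Eldan (2018). Our chaining follows Maurer (2016), and we use the Bednorz–Latała theorem as Chu and Raginsky (2023) do. The Fourier smoothing follows Bobkov and Ledoux (2021). We add penalties to the chaining in order to retain orthogonality between scales, which gives the square root of the logarithm when $d=2$.

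## 5 Application to kernel-based statistics

In this section $m=n\ge2$ and $\mathbb E\mathcal R(\mathcal H(Z))\le R$, with $\sqrt N\le R\le N$.

**Corollary 5.1 (Generalized MMD).** *Let $d\ge3$ and $R\le N^{1-1/d}$. Suppose every $\kappa\in\mathcal K$ satisfies $\kappa(u,u)+\kappa(v,v)-2\kappa(u,v)\le\|u-v\|^2$. Then*
$$\operatorname{Dev}(\widehat\gamma_{\mathcal K},\mathcal H)\lesssim R^{(d-2)/(2d-2)}N^{-1/2}.$$
*For every such $N$ and $R$, this order is attained by some kernel family, class and pair of distributions.*

**Corollary 5.2 (Soft kernel selection).** *Let $d\ge2$. Suppose the kernels in (2.1) are bounded by $1$ and are $1$-Lipschitz in each argument. Then, for every prior $\pi$,*
$$\operatorname{Dev}(f_\lambda,\mathcal H)\lesssim\frac RN+\lambda^{1-2/d}\sqrt{\frac{\log(e\lambda)}N}.$$

In both cases, an empirical minimizer over $\mathcal H$ has expected excess risk at most $2\operatorname{Dev}(f,\mathcal H)$ for the criterion $h\mapsto\mathbb Ef(h(Z))$.

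## 6 Conclusion

For symmetric two-sample statistics in fixed dimension, interaction and complexity contribute additively to the uniform deviation. Our constants depend on $d$, so (3.1) remains useful when the output dimension is large. We have not determined the exact logarithmic factor at the transition to the last regime.

## Appendix A. Technical Proofs

Sections A.1–A.3 develop the tools. Sections A.4–A.7 prove the stated results in order.

### A.1 Preliminary results

We use symmetrization, the contraction principle, and the McDiarmid and Efron–Stein inequalities, all found in Boucheron, Lugosi and Massart (2013). We also use the following facts, in which $T$ is a finite Euclidean set.

- **(F1)** If $T$ lies in a ball of radius $r$, then $\mathcal R(T),\mathcal G(T)\le r\sqrt{2\log|T|}$.
- **(F2)** If $V$ is convex and $L$-Lipschitz, then $\Pr(V(\varepsilon)>\mathbb EV(\varepsilon)+x)\le e^{-x^2/(8L^2)}$ (Boucheron et al., 2013, Theorem 6.10).
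- **(F3)** There are nested sets $A_l\subset T$, $l\ge0$, with $|A_l|\le2^{2^{l+1}}$ and $\max_{t\in T}\sum_l2^{l/2}\operatorname{dist}(t,A_l)\lesssim\mathcal G(T)$. Also, $T$ has an $r$-net of log-cardinality $\lesssim\mathcal G(T)^2/r^2$. These are the majorizing measure theorem and Sudakov's inequality (Talagrand, 2014).
- **(F4)** One has $T\subset T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1+\mathcal G(T_2)\lesssim\mathcal R(T)$ (Bednorz and Latała, 2014).
- **(F5)** The expected length of an optimal matching between two independent uniform $K$-samples in $[0,1]^2$ is at least $c\sqrt{K\log K}$ (Ajtai, Komlós and Tusnády, 1984).

For $T\subset\mathcal U^p$, project the set $T_2$ in (F4) coordinatewise onto the cube. By the Sudakov–Fernique inequality, this gives a finite $T'\subset\mathcal U^p$ with
$$\mathcal G(T')\lesssim\mathcal R(T),\qquad\max_{t\in T}\min_{t'\in T'}\|t-t'\|_1\lesssim\mathcal R(T).\tag{A.1}$$

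Let $\mathcal L$ be the class of $1$-Lipschitz functions on $\mathcal U$ vanishing at $0$. For a function class $\Phi$ and $s\in\{1,2\}$, put
$$\rho(\Phi,T)=\mathbb E\sup_{\varphi\in\Phi,\,t\in T}\Big|\sum_i\varepsilon_i\varphi(t_i)\Big|,\qquad W^\Phi_s(z,z')=\sup_{\varphi\in\Phi}\frac1N\Big|\sum_{i\in I_s}\big(\varphi(z_i)-\varphi(z'_i)\big)\Big|.$$
By Kantorovich–Rubinstein duality, $W=W^{\mathcal L}_1+W^{\mathcal L}_2$ is the minimum of $N^{-1}\sum_i\|z_i-z'_i\|$ over within-sample reorderings of $z'$. Thus a symmetric $f$ with $M_{\rm Lip}(f)\le1$ satisfies $|f(z)-f(z')|\le W(z,z')$.

Let $Z'$ be an independent copy of $Z$, and let $\mathcal H_s(Z)$ be the projection of $\mathcal H(Z)$ onto the coordinates $I_s$. Then $\mathcal R(\mathcal H_s(Z))\le\mathcal R(\mathcal H(Z))$. Jensen's inequality and symmetrization give
$$\operatorname{Dev}(f,\mathcal H)\le\mathbb E\max_h|f(h(Z))-f(h(Z'))|,\qquad\mathbb E\max_hW_s^\Phi(h(Z),h(Z'))\le\frac2N\mathbb E\rho(\Phi,\mathcal H_s(Z)).\tag{A.2}$$

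### A.2 Composition with Lipschitz functions

Throughout this section, $T\subset\mathcal U^p$ is finite and $r_j=2^{-j}\sqrt{dp}$.

**Lemma A.1 (Penalized chaining).** *For $\theta$ in an index set and $j\ge0$, let $g_{\theta,j}:\mathcal U\to\mathbb R$ be $2$-Lipschitz, with $g_{\theta,0}=0$ and $\|g_{\theta,j}-g_{\theta,j-1}\|_\infty\lesssim2^{-j}$. Let $g_\theta=\lim_j g_{\theta,j}$. Let $P_j(\theta)\ge0$ satisfy $\sum_jP_j(\theta)\le P$, and set*
$$V_j(t,t')=\sup_\theta\Big\{\sum_i\varepsilon_i\big(g_{\theta,j}(t_i)-g_{\theta,j-1}(t'_i)\big)-P_j(\theta)\Big\}.$$
*Suppose $w_j\ge0$ and $\mathbb EV_j(t,t')\le w_j$ for all $t,t'\in\mathcal U^p$ with $\|t-t'\|\le3r_j$. Then*
$$\mathbb E\sup_{\theta,\,t\in T}\sum_i\varepsilon_ig_\theta(t_i)\le C\big(\mathcal R(T)+\sqrt p\big)+P+\sum_{j\ge1}w_j.$$

*Proof.* By (A.1), replacing $T$ by $T'$ costs $C\mathcal R(T)$. Take the sets $A_l\subset T'$ of (F3). For $t\in T'$, let $l_j$ be the least $l$ with $\operatorname{dist}(t,A_l)\le r_j$, and let $t^j$ be a nearest point of $A_{l_j}$.

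Both $t^j$ and $t^{j-1}$ lie in $A_{l_j}$, their distance is at most $3r_j$, and $t^j=t$ for large $j$. Telescoping gives
$$\sum_i\varepsilon_ig_\theta(t_i)\le P+\sum_{j\ge1}V_j(t^j,t^{j-1}).$$

On pairs at distance at most $3r_j$, the variable $V_j$ is a convex $Cr_j$-Lipschitz function of $\varepsilon$. By (F2) and a union bound, with probability at least $1-e^{-x^2}$,
$$V_j\le w_j+Cr_j\big(2^{l/2}+\sqrt j+x\big)$$
for all $j,l$ and all such pairs in $A_l$.

If $l_j=l\ge1$, then $r_j<\operatorname{dist}(t,A_{l-1})$. Summing geometric series therefore gives
$$\sum_{j\ge1}r_j2^{l_j/2}\le r_0+2\sum_{l\ge1}2^{l/2}\operatorname{dist}(t,A_{l-1})\lesssim\sqrt p+\mathcal R(T).$$
Also $\sum_jr_j(\sqrt j+x)\lesssim\sqrt p\,(1+x)$. Integrating the tail finishes the proof. ∎

Extend functions on $\mathcal U$ to be even and $2$-periodic in each coordinate, and put $S_a\varphi(u)=\mathbb E\varphi(u+a\xi)$. For $\varphi\in\mathcal L$, the function $S_a\varphi$ is $1$-Lipschitz and $\|S_a\varphi-S_b\varphi\|_\infty\le\sqrt d\,|a-b|$. In Sections A.2–A.4, the scale $a$ always has the form $2^{-j_0}$ with $j_0\ge1$.

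**Lemma A.2.** $\rho(S_a\mathcal L,T)\lesssim\mathcal R(T)+\sqrt p\,\psi(a^{-d})$.

*Proof.* Let $c_\omega$, $\omega\in\pi\mathbb Z^d$, be the Fourier coefficients of $\varphi\in\mathcal L$. Then $\sum_\omega|\omega|^2|c_\omega|^2\le1$. The constant term contributes at most $\sqrt{dp}$. Below, $\omega\ne0$.

For $j\ge1$, set
$$b_j=\max(2^{-j},a),\quad g_{\varphi,j}=S_{b_j}\varphi-c_0,\quad m_j(\omega)=e^{-b_j^2|\omega|^2/2},\quad v_j(\omega)=2^{-j}|\omega|m_j(\omega),$$
and put $g_{\varphi,0}=0$, $m_0=0$. We have $|m_j-m_{j-1}|\le2v_j$. For $j=1$ this follows from $|\omega|\ge\pi$, and for $j\ge2$ from $1-e^{-x}\le\sqrt x$. Since $b_j^2\ge(a^2+4^{-j})/2$, we also have
$$\sum_jv_j(\omega)\lesssim e^{-a^2|\omega|^2/4}.$$

For $\|t-t'\|\le3r_j$, the sum in $V_j$ equals $\sum_\omega c_\omega A_{j,\omega}$, where
$$A_{j,\omega}=\sum_i\varepsilon_i\big(m_j(\omega)e^{\mathrm i\langle\omega,t_i\rangle}-m_{j-1}(\omega)e^{\mathrm i\langle\omega,t'_i\rangle}\big),\qquad\mathbb E|A_{j,\omega}|^2\lesssim p\,v_j(\omega)^2.$$
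Choose $P_j(\varphi)=\lambda\sum_\omega v_j(\omega)|\omega|^2|c_\omega|^2$, so that $P\lesssim\lambda$. Maximizing over each $|c_\omega|$ separately gives
$$V_j\le\sum_\omega\frac{|A_{j,\omega}|^2}{4\lambda v_j(\omega)|\omega|^2}.$$
We may therefore choose the $w_j$ with
$$\sum_jw_j\lesssim\frac p\lambda\sum_\omega|\omega|^{-2}e^{-a^2|\omega|^2/4}\lesssim\frac p\lambda\psi(a^{-d})^2.$$
Take $\lambda=\sqrt p\,\psi(a^{-d})$ in Lemma A.1, and use $\mathcal L=-\mathcal L$. ∎

Taking $a\asymp N^{-1/d}$ and using (A.2), we obtain under (4.1)
$$\operatorname{Dev}(f,\mathcal H)\le\mathbb E\max_hW(h(Z),h(Z'))\lesssim\frac RN+\frac{\psi(N)}{\sqrt N}.\tag{A.3}$$

**Lemma A.3.** *Let $\Phi\subset\mathcal L$, and write $\varphi^\sharp=\varphi-S_a\varphi$. For $j\ge j_0$, let $\Phi_j\subset\Phi$ be finite. Suppose every $\varphi\in\Phi$ admits $\bar\varphi\in\operatorname{conv}\Phi_j$ with $\|\varphi^\sharp-\bar\varphi^\sharp\|_\infty\lesssim2^{-j}$. Then*
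$$\rho(\Phi,T)\lesssim\mathcal R(T)+\sqrt p\,\Big(\psi(a^{-d})+\sum_{j\ge j_0}2^{-j}\sqrt{\log(2|\Phi_j|)}\Big).$$

*Proof.* Lemma A.2 handles $S_a\varphi$, so we consider $\varphi^\sharp$. Adjoining negatives to all the classes removes the absolute value in $\rho$.

For each $j$ and $\varphi$, fix a probability distribution on $\Phi_j$ with mean $\bar\varphi$. Fix $j_1>j_0$. Starting from $\varphi_{j_1+1}=\varphi$, use these distributions as transition probabilities to draw $\varphi_j\in\Phi_j$ from $\varphi_{j+1}$, for $j=j_1,\dots,j_0$. Put $g_{\varphi,j}=0$ for $j<j_0$, and $g_{\varphi,j}=\mathbb E\varphi^\sharp_{\min(j,j_1)}$ otherwise. These functions satisfy the Lipschitz and increment conditions of Lemma A.1. We use zero penalties.

For $j_0<j\le j_1$, the coefficient vector in $V_j(t,t')$ is the mean of
$$\big(\varphi_j^\sharp(t_i)-\mathbb E[\varphi_{j-1}^\sharp\mid\varphi_j](t'_i)\big)_{i\le p}.$$
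This random vector lies in a set of at most $|\Phi_j|$ vectors of norm $O(r_j)$, and that set does not depend on $\varphi$. The same conclusion holds for $j=j_0$, since $\|\varphi^\sharp\|_\infty\lesssim a$. For $j>j_1$, it holds with $|\Phi_{j_1}|$ vectors.

By (F1), we may take $w_j\lesssim r_j\sqrt{\log(2|\Phi_{\min(j,j_1)}|)}$. Apply Lemma A.1 and let $j_1\to\infty$, noting that $\|g_\varphi-\varphi^\sharp\|_\infty\lesssim2^{-j_1}$. ∎

### A.3 Influence functions of symmetric statistics

Let $f$ be symmetric with $M_{\rm Lip}(f)\le1$ and $J_{\rm Lip}(f)\le J$. Fix $i_s\in I_s$. For $w\in\mathcal U^N$, define the influence function
$$\varphi^s_w(u)=N D^{i_s}_{u0}f(w).$$
It belongs to $\mathcal L$ and does not depend on $w_{i_s}$. Difference operators in distinct coordinates commute, so
$$\big|(\varphi_w^s-\varphi_{w'}^s)(u)-(\varphi_w^s-\varphi_{w'}^s)(v)\big|\le\frac JN\sum_{i\ne i_s}\min\big(\|u-v\|,\|w_i-w'_i\|\big).\tag{A.4}$$

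If $z,z',w$ agree outside a set $I\subset I_s$, then
$$\Big|f(z')-f(z)-\frac1N\sum_{i\in I}\big(\varphi^s_w(z'_i)-\varphi^s_w(z_i)\big)\Big|\le\frac{J\,|I\setminus\{i_s\}|}{N^2}\sum_{i\in I}\|z_i-z'_i\|.\tag{A.5}$$
To see this, change the coordinates in $I$ one at a time. At coordinate $i$, use symmetry to exchange $i$ and $i_s$, and then apply (A.4).

For an integer $k\ge1$, let $\Phi^s(k)$ consist of the functions $\varphi^s_w$ for which $w$ has at most $5k$ distinct entries. Thus $\Phi^s(N)$ contains every influence function of sample $s$.

**Lemma A.4.** *For $0<\eta\le1$, the class $\Phi^s(k)$ contains a uniform $\eta$-net of log-cardinality $\lesssim k\log(2Jk/\eta)$.*

*Proof.* Ignore coordinate $i_s$. By symmetry, $\varphi^s_w$ is determined by a list of $5k$ points and their multiplicities in the two samples. Record the points to precision $c\eta/J$ and the multiplicities to precision $c\eta N/(Jk)$. There are at most $(CJk/\eta)^{Ck}$ records.

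Two configurations with the same record can be aligned so that $\sum_{i\ne i_s}\|w_i-w'_i\|\le\eta N/J$. Apply (A.4) with $v=0$. ∎

Partition $\mathcal U$ into $\lfloor k^{1/d}\rfloor^d$ equal cells. A *$k$-block* of $z$ is a set of at most $\lceil N/k\rceil$ indices from one sample whose entries lie in one cell. To *collapse* a block is to replace all its entries by copies of a uniformly chosen one.

**Lemma A.5.** *If $\widehat z$ is obtained by independently collapsing disjoint $k$-blocks of $z$, then $|\mathbb Ef(\widehat z)-f(z)|\lesssim Jk^{-1-1/d}$.*

*Proof.* Collapse the blocks successively, applying (A.5) with $w$ equal to the current configuration. The linear term has conditional mean zero. A block $\beta$ thus contributes at most $CJ|\beta|^2k^{-1/d}/N^2$. Singletons contribute nothing, and every other block has $|\beta|\le2N/k$. Summing over the blocks proves the claim. ∎

**Lemma A.6 (Sparse mean value inequality).** *For $1\le k\le N$ and $z,z'\in\mathcal U^N$,*
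$$|f(z')-f(z)|\le\sum_{s=1}^2W_s^{\Phi^s(k)}(z,z')+\frac{CJ}k\big(k^{-1/d}+W(z,z')\big).$$

*Proof.* In each sample, consider the transportation problem between the cell counts of $z$ and $z'$, with distances between cell centres as costs. An optimal vertex of the transportation polytope is integral and has at most $2k$ nonzero entries. Reorder $z'$ according to it, which changes neither side of the claimed inequality. Then
$$\frac1N\sum_i\|z_i-z'_i\|\le W(z,z')+Ck^{-1/d}.$$
The indices fall into at most $4k$ groups according to their sample and their pair of cells. Split these groups into at most $5k$ sets that are $k$-blocks of both $z$ and $z'$.

Define $w(t)$ by treating the blocks independently. With probability $t$ a block is collapsed using the entries of $z'$, and otherwise using those of $z$. Let $G(t)=\mathbb Ef(w(t))$. By Lemma A.5, $G(0)$ and $G(1)$ are within $CJk^{-1-1/d}$ of $f(z)$ and $f(z')$, respectively.

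Write $w^{\beta\to u}$ for $w$ with all entries in $\beta$ set to $u$. Then
$$G'(t)=\sum_\beta\frac1{|\beta|}\sum_{i\in\beta}\mathbb E\big[f(w(t)^{\beta\to z'_i})-f(w(t)^{\beta\to z_i})\big].$$
By (A.5) with base point $w(t)$, this differs from
$$\frac1N\sum_s\sum_{i\in I_s}\mathbb E\big[\varphi^s_{w(t)}(z'_i)-\varphi^s_{w(t)}(z_i)\big]$$
by at most $2J(kN)^{-1}\sum_i\|z_i-z'_i\|$. Since $\varphi^s_{w(t)}\in\Phi^s(k)$, integration over $t\in[0,1]$ completes the proof. ∎

### A.4 Proof of Theorem 4.1

The tail statement is McDiarmid's inequality with differences $\sqrt d/N$. The case $d=1$ is (A.3). For $d=2$, we have $\psi(\min_iK_i)\asymp\psi(K_1)\asymp\sqrt{\log(eJ)}$, so Step 1 suffices. For $d\ge3$ we need all three steps.

**Step 1: the bound with $K_1$.** By (A.3), we may assume $J\le\sqrt N$. Fix $s$, and put
$$n_s=|I_s|,\qquad J_s=J\sqrt{N/n_s},\qquad K=J_s^2(\log(eJ_s))^{1+1/d},\qquad a=2^{-j_0}\asymp K^{-1/d}.$$
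We verify the hypothesis of Lemma A.3 for $\Phi^s(N)$. Given $j\ge j_0$, set
$$\eta=2^{-j},\qquad\ell=\Big\lceil\frac{n_s\eta}{Ja}\Big\rceil\le n_s,\qquad k_j=\Big\lceil(J_s^2a/\eta^2)^{d/(d+1)}\Big\rceil.$$
Choose $I\subset I_s$ of size $\ell$ containing $i_s$. For every $w$, (A.5) gives
$$\Big|\frac N\ell\big(f(w^{I\to u})-f(w^{I\to v})\big)-\big(\varphi^s_w(u)-\varphi^s_w(v)\big)\Big|\le\frac{J(\ell-1)}N\|u-v\|\le\frac\eta a\|u-v\|.\tag{A.6}$$

Partition the indices outside $I$ into at most $3k_j$ $k_j$-blocks of $w$. Collapse these blocks and set the entries in $I$ to zero. Call the result $\widehat w$, so that $\varphi^s_{\widehat w}\in\Phi^s(k_j)$.

Apply (A.6) to $w$ and $\widehat w$, and apply Lemma A.5 to $w^{I\to u}$ and $w^{I\to v}$. For $g=\varphi^s_w-\mathbb E\varphi^s_{\widehat w}$, we obtain
$$|g(u)-g(v)|\le\frac{2\eta}a\|u-v\|+\frac{CNJ}{\ell k_j^{1+1/d}}\le\frac{2\eta}a\|u-v\|+C\eta.$$
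Hence $\|g-S_ag\|_\infty\lesssim\eta$. We may therefore take $\Phi_j$ to be the $\eta$-net of $\Phi^s(k_j)$ from Lemma A.4.

Now $k_{j_0}\asymp K/\log(eJ_s)$, so
$$\log(2|\Phi_{j_0+i}|)\lesssim K(1+i)4^{id/(d+1)},\qquad i\ge0.$$
The series in Lemma A.3 is thus $O(a\sqrt K)=O(\psi(K))$. For $T\subset\mathcal U^{n_s}$, it follows that
$$\rho(\Phi^s(N),T)\lesssim\mathcal R(T)+\sqrt{n_s}\,\psi(K)\lesssim\mathcal R(T)+\sqrt N\,\psi(K_1).$$
For the last inequality, put $x=N/n_s$. Then $K\le K_1x\log^2(ex)$, the function $\psi$ is submultiplicative on $[1,\infty)$, and $\psi(x\log^2(ex))\lesssim\sqrt x$.

Finally, use (A.2) and Lemma A.6 with $k=N$. The remainder is $O(J/N)=O(N^{-1/2})$.

**Step 2: the bound with $K_3$.** We first construct a deterministic net of $\mathcal H$. Let
$$\widehat\tau(h,h')=N^{-1}\|h(Z)-h'(Z)\|_1,\qquad\tau=\mathbb E\widehat\tau.$$
Symmetrization and contraction in each of the $d$ coordinates give $\mathbb E\max_{h,h'}|\widehat\tau-\tau|\lesssim R/N$. By Markov's inequality, some realization of $Z$ satisfies both $\max|\widehat\tau-\tau|\lesssim R/N$ and $\mathcal R(\mathcal H(Z))\le3R$.

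Apply (A.1) and Sudakov's inequality to this realization. For any $\eta>0$, we obtain a deterministic $\tau$-net $\mathcal H_0\subset\mathcal H$ of radius $C(\eta+R/N)$, with
$$\log|\mathcal H_0|\lesssim R^2/(N\eta^2).$$
Since $|f(h(Z))-f(h'(Z))|\le\widehat\tau(h,h')$, replacing $\mathcal H$ by $\mathcal H_0$ costs $O(\eta+R/N)$ in expectation.

Fix $h\in\mathcal H_0$, and write $z=h(Z)$, $z'=h(Z')$. Round their entries to the centres of the dyadic cubes of side $a$, obtaining $v$ and $v'$. Put $\bar f(v)=\mathbb E[f(z)\mid v]$.

Given $v$, the entries of $z$ are independent and confined to their cubes. By McDiarmid's inequality, $f(z)-\bar f(v)$ is subgaussian with parameter $O(a/\sqrt N)$.

The function $\bar f$ is symmetric. To compare two of its values, couple the conditional laws identically in every coordinate where the cubes agree. Distinct centres are at least $a$ apart, so
$$|\bar f(v)-\bar f(v')|\le(1+\sqrt d)\,W(v,v').$$
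Furthermore, $W(v,v')\le\sum_sW_s^{S_a\mathcal L}(z,z')+E_h$, where
$$E_h=\sum_s\sup_{\varphi\in\mathcal L}\frac1N\Big|\sum_{i\in I_s}\big(\varphi(v_i)-S_a\varphi(z_i)-\varphi(v'_i)+S_a\varphi(z'_i)\big)\Big|.$$
The variable $E_h$ has bounded differences $O(a/N)$.

To bound its mean, telescope a Lipschitz function along the centres of nested dyadic cubes. At level $j$, the absolute differences between the cube counts of $v$ and $v'$, taken in each sample, have expected sum $O(\sqrt{N2^{jd}})$. Since $d\ge3$,
$$\mathbb EW(v,v')\lesssim N^{-1/2}\sum_{j=1}^{j_0}2^{j(d/2-1)}\lesssim a^{1-d/2}N^{-1/2}.$$
The triangle inequality and Lemma A.2 for a singleton now give $\mathbb EE_h\lesssim a^{1-d/2}N^{-1/2}$.

Take the maximum over $\mathcal H_0$. Use the subgaussian maximal inequality for $f-\bar f$ and $E_h$, and use Lemma A.2 with (A.2) for the smoothed term. This yields
$$\operatorname{Dev}(f,\mathcal H)\lesssim\frac RN+\eta+\frac{a^{1-d/2}}{\sqrt N}+\frac{aR}{N\eta}.$$
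Choose $a\asymp R^{-1/(d-1)}$ and $\eta=\sqrt{aR/N}$. Each of the last three terms is then of order $\psi(K_3)/\sqrt N$.

**Step 3: the bound with $K_2$.** If $K_3>N$, then $\psi(K_3)/\sqrt N\le R/N$, and Step 2 finishes the proof. We may therefore assume $K_3\le N$ and $K_2\le\min(K_1,K_3)$.

Take $k=\lceil K_2/\log(eJ)\rceil\le N$ and $a\asymp K_2^{-1/d}$. Since $R/N\le N^{-1/d}$, (A.3) gives $\mathbb E\max_hW(h(Z),h(Z'))\lesssim k^{-1/d}$. The remainder in Lemma A.6 therefore has expected maximum at most
$$CJk^{-1-1/d}\le CJ\Lambda K_2^{-1-1/d}=C\psi(K_2)/\sqrt N.$$

Let $\Phi_j$ be the $2^{-j}$-net of $\Phi^s(k)$ from Lemma A.4. Since $K_2\le J^2\Lambda$, we have
$$\log(2|\Phi_{j_0+i}|)\lesssim(1+i)k\log(eJ)\lesssim(1+i)K_2.$$
Lemma A.3 gives $\rho(\Phi^s(k),T)\lesssim\mathcal R(T)+\sqrt N\,\psi(K_2)$ for $T\subset\mathcal U^{n_s}$. Lemma A.6 and (A.2) complete the proof. ∎

### A.5 Proof of Theorem 4.2

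First let $X$ be uniform on $2n$ points. Let $h_{\mathcal X}$ range over all functions into $\{0,(R/N)e_1\}$, let $h_{\mathcal Y}=0$, and take $f(z)=N^{-1}\sum_{i\in I_1}\langle z_i,e_1\rangle$. Both complexities are at most $R$. The transform supported on the observed points has deviation at least $R/(4N)$. Hence
$$\Delta(J,R)\ge\frac R{4N}\ge\frac1{4\sqrt N}.\tag{A.7}$$
This settles $d=1$. It also allows us to absorb errors of order $N^{-1/2}$ in the remaining lower bounds.

In the next construction, the first sample encodes a test function, which the statistic applies to the second sample.

**Lemma A.7.** *Let $1\le K\le n$ and $y_1,\dots,y_K\in\mathcal U$. For $\sigma\in\{\pm1\}^K$, let $\varphi_\sigma$ be $1$-Lipschitz, with $\varphi_{-\sigma}=-\varphi_\sigma$ and $\|\varphi_\sigma\|_\infty\le a\le\sqrt d$. Suppose $\Gamma=\mathbb E\sum_l\varepsilon_l\varphi_\varepsilon(y_l)\ge0$. For an integer $B\ge1$, let*
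$$k=\lceil K/B\rceil,\qquad q=2^{256B},\qquad0<\theta\le k^{-1/d}/(8q).$$
*Then there are distributions, a symmetric $f$, and a class $\mathcal H$ with both complexities $\lesssim q\theta\sqrt{NK}$, such that*
$$M_{\rm Lip}(f)\lesssim1,\qquad J_{\rm Lip}(f)\lesssim1+\frac a\theta+\theta k^{1+1/d},\qquad\operatorname{Dev}(f,\mathcal H)\ge c\min\Big(\theta,\frac\Gamma{\sqrt{NK}}\Big)-\frac C{\sqrt N}.$$

*Proof. The class.* At most $2^kq^{k-k/128}$ words in $\{0,\dots,q-1\}^k$ agree with a given word in more than $k/128$ positions. Since $q^{k/128}2^{-k}\ge2^K$, the greedy Gilbert–Varshamov construction gives words $c_\sigma$ that pairwise agree in at most $k/128$ positions.

Let $x_1,\dots,x_k$ be centres of distinct grid cubes of side $b=1/\lceil k^{1/d}\rceil$. Then $q\theta\le b/4$. Let $X$ and $Y$ be uniform on $\{1,\dots,k\}$ and $\{1,\dots,K\}$, respectively. Define $h_\sigma$ by
$$h_{\sigma,\mathcal X}(j)=x_j+\theta c_\sigma(j)e_1,\qquad h_{\sigma,\mathcal Y}(l)=y_l.$$
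The complexity bound follows from (F1).

*The statistic.* Let $g_j:\mathcal U\to[0,1]$ be $4/b$-Lipschitz, equal to $1$ within distance $b/4$ of $x_j$, and zero beyond distance $b/2$. For a probability measure $\mu$, write $\mu g=\int g\,d\mu$. Put
$$\ell_\sigma(u)=\Big(1-\frac2\theta\operatorname{dist}(u,\operatorname{range}h_{\sigma,\mathcal X})\Big)_+,\qquad A(\mu)=\sum_j\varrho(\mu g_j),$$
where $\varrho(x)=\sqrt{x^2+(16/k)^2}-16/k$. We have
$$\max(0,x-16/k)\le\varrho(x)\le kx^2/32,\qquad|\varrho'|\le1,\qquad|\varrho''|\le k.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $3/4$ and equals $1$ above $7/8$. Let $Q=K^{-1}\sum_l\delta_{y_l}$, and define
$$F(\mu,\nu)=\theta\sum_\sigma\chi(1-A(\mu))\,\chi(\mu\ell_\sigma)\tanh\Big(\frac{(\nu-Q)\varphi_\sigma}\theta\Big).$$
Let $f$ be $F$ evaluated at the two empirical measures.

*The seminorms.* Term $\sigma$ and its derivatives vanish unless $A(\mu)\le1/4$ and $\mu\ell_\sigma\ge3/4$. At any $\mu$, at most one $\sigma$ satisfies these conditions. Indeed, suppose distinct $\sigma,\sigma'$ both do, and let $E$ be the set where their words agree. Since $\ell_\sigma+\ell_{\sigma'}\le1+\sum_{j\in E}g_j$, we would get
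$$\tfrac12\le\sum_{j\in E}\mu g_j\le A(\mu)+16|E|/k\le\tfrac38.$$

Consider the directions $\zeta=(\delta_u-\delta_v)/\|u-v\|$ and $\zeta'=\delta_y-\delta_{y'}$, each acting on either argument of $F$. Up to constants, the three factors have the following derivative bounds.

| Factor | $\partial_\zeta$ | $\partial_{\zeta'}$ | $\partial_\zeta\partial_{\zeta'}$ |
|---|---|---|---|
| $\chi(1-A(\mu))$ | $1/b$ | $1$ | $k/b$ |
| $\chi(\mu\ell_\sigma)$ | $1/\theta$ | $1$ | $1/\theta$ |
| $\tanh((\nu-Q)\varphi_\sigma/\theta)$ | $1/\theta$ | $a/\theta$ | $a/\theta^2$ |

The first row uses the fact that at most one $g_j$ is nonzero at any point. The factors are bounded by $1$, and $\theta\le b$, so the product rule gives
$$|\partial_\zeta F|\lesssim1,\qquad|\partial_\zeta\partial_{\zeta'}F|\lesssim1+a/\theta+\theta k/b.$$
Changing an observation moves an empirical measure by $(\delta_u-\delta_v)/n$. Integration along segments and parallelograms of probability measures proves the seminorm bounds.

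*The deviation.* At $h_\sigma(Z)$ we have $\mu\ell_\sigma=1$, and $\mu g_j$ is the empirical frequency of $j$. Thus $A$ does not depend on $\sigma$, is independent of the second sample, and satisfies
$$\mathbb EA\le\frac k{32}\Big(\frac1k+\frac1n\Big)\le\frac1{16}.$$
In particular, $\chi(1-A)=1$ with probability at least $1/2$.

Put $V=\max_\sigma(\nu-Q)\varphi_\sigma\ge0$. We have $|\mathbb Ef(h_\sigma(Z))|\le a/\sqrt n$, and Efron–Stein gives $\operatorname{Var}V\lesssim1/n$. Therefore
$$\operatorname{Dev}(f,\mathcal H)\ge c\,\mathbb E\min(\theta,V)-\frac C{\sqrt N}\ge c\min(\theta,\mathbb EV)-\frac{C}{\sqrt N}.$$

Let $U_l=\sum_i\varepsilon_i\mathbf 1\{Y_i=l\}$. Desymmetrization gives
$$\mathbb EV\ge\frac1{2n}\mathbb E\max_\sigma\sum_lU_l\varphi_\sigma(y_l)-\frac a{\sqrt n}.$$
The vector $(U_l)$ has the law of $(\varepsilon'_l|U_l|)$, with new independent signs $\varepsilon'_l$. Choosing $\sigma=\varepsilon'$ bounds the expected maximum below by $\Gamma\,\mathbb E|U_1|$. Finally, $\mathbb EU_1^2=n/K$ and $\mathbb EU_1^4\le4(n/K)^2$, so Hölder's inequality gives $\mathbb E|U_1|\ge\frac12\sqrt{n/K}$. ∎

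We now choose the parameters. It suffices to verify (4.1) and the restriction on $\theta$ up to constants, since we may decrease $\theta$ and then rescale $f$ by constant factors.

**Dimension two.** Let $K=\lceil\sqrt J/2\rceil\le n$. By (F5), duality and symmetrization, there are points $y_l$ with
$$\mathbb E\sup_{\varphi\in\mathcal L}\sum_l\varepsilon_l\varphi(y_l)\gtrsim\sqrt{K\log K}.$$
For each $\sigma$, choose a maximizer $\varphi_\sigma$, with $\varphi_{-\sigma}=-\varphi_\sigma$. Apply Lemma A.7 with $a=\sqrt2$, $B=1$ and $\theta\asymp K^{-1/2}$.

The complexity is $O(\sqrt N)$, and $J_{\rm Lip}\lesssim K\lesssim J$. Since $\theta\gtrsim N^{-1/4}$, the deviation is at least $c\sqrt{(\log K)/N}-C/\sqrt N$. With (A.7), this proves part 1.

**Dimensions three and higher.** If $K_3>N$, then (A.7) suffices, so assume $K_3\le N$. For an integer $K\le n$, let $y_l$ be centres of distinct grid cubes of side $a=1/\lceil K^{1/d}\rceil$, and put
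$$\varphi_\sigma(u)=\sum_l\sigma_l\big(a/2-\|u-y_l\|\big)_+.\tag{A.8}$$
Then $\Gamma=Ka/2$. Take $\theta\asymp a\max(1/J,\sqrt{K/N})$. Provided $B\lesssim K$, Lemma A.7 and (A.7) give $\Delta(J,R)\gtrsim\psi(K)/\sqrt N$ under the conditions
$$K\lesssim J^2B^{1+1/d},\qquad K^3\lesssim NJ^2B^{2+2/d},\tag{A.9}$$
$$q\lesssim\min(J,\sqrt{N/K}),\qquad q\,\psi(K)\lesssim J,\qquad qK^{1-1/d}\lesssim R.\tag{A.10}$$
Here (A.9) controls $J_{\rm Lip}$. The first condition in (A.10) makes $\theta$ admissible, and the other two control the complexity.

For part 2, take $B=1$ and $K=\lceil\frac12\min\{J^2,(NJ^2)^{1/3},K_3\}\rceil$. Then $q$ is constant, and all the conditions hold.

For part 3, take $K=\lceil\frac12\min(K_1,K_2)\rceil$ and $B=\lceil c_\alpha\log(eJ)\rceil$. Choose $c_\alpha>0$ so small that $q\lesssim J^{\min(\alpha/2,\,1/d)}$. Then $B\lesssim K$ and $B^{1+1/d}\asymp\Lambda$, so (A.9) holds. The conditions (A.10) follow from
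$$\sqrt{N/K}\gtrsim N^{\alpha/2},\qquad\psi(K)\lesssim J^{1-1/d},\qquad K^{1-1/d}\lesssim R^{1-\alpha},\qquad J\le2N\le2R^2.$$
This completes the proof. ∎

### A.6 Proof of Corollary 5.1

The assumption says that each feature map is $1$-Lipschitz. Hence $M_{\rm Lip}(\widehat\gamma_{\mathcal K})\le2$, and the upper bound follows from Theorem 4.1 with $J=2N$.

For the lower bound, take $K=\max(2,\lceil K_3/2\rceil)\le n$. Use the functions (A.8) and the rank-one kernels $\varphi_\sigma(u)\varphi_\sigma(v)$. Let $X$ and $Y$ be uniform on $\{1,\dots,K\}$, put $t=ca\sqrt{K/n}\le a/4$, and define
$$h_{\sigma,\mathcal X}(l)=y_l+(a/4-\sigma_lt)e_1,\qquad h_{\sigma,\mathcal Y}(l)=y_l+(a/4)e_1.$$
By (F1), the complexity is at most $Ct\sqrt{nK}$, which is at most $R$ for small $c$.

Let $P_l,Q_l$ be the two empirical frequencies of $l$, and put $A_l=a(P_l-Q_l)/4$. Then
$$\widehat\gamma_{\mathcal K}(h_\sigma(Z))=\sum_l|A_l+\sigma_ltP_l|.$$
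Maximizing the centred sum separately over each sign gives
$$\operatorname{Dev}(\widehat\gamma_{\mathcal K},\mathcal H)\ge\frac12\sum_l\mathbb E|G_l-\mathbb EG_l|,\qquad G_l=2\operatorname{sign}(A_l)\min(|A_l|,tP_l).$$

By symmetry, $G_l\le0$ with probability at least $1/2$. Since $2\le K\le n$, the standardized frequencies have bounded fourth moments. Each therefore exceeds a positive constant, and falls below a negative constant, with probabilities bounded away from zero.

By independence, the event $\{P_l\ge1/K+c/\sqrt{nK},\ Q_l\le1/K\}$ has probability at least $c$. On this event, $G_l\gtrsim a/\sqrt{nK}$. Thus $\mathbb E|G_l-\mathbb EG_l|\gtrsim a/\sqrt{nK}$. Summing over $l$ gives a lower bound of order $a\sqrt{K/n}\asymp\psi(K_3)/\sqrt N$. ∎

### A.7 Proof of Corollary 5.2

Regard $\widehat\gamma_\kappa^2$ as a function of $(\mu,\nu)$. Its derivatives $\partial_\zeta$, $\partial_{\zeta'}$ and $\partial_\zeta\partial_{\zeta'}$, in the directions of Lemma A.7, are bounded by constants.

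The first derivative of (2.1) is an average of first derivatives under the probability measure proportional to $e^{\lambda\widehat\gamma_\kappa^2}d\pi(\kappa)$. The second derivative is an average of second derivatives plus $\lambda$ times a covariance of first derivatives. Hence $M_{\rm Lip}(f_\lambda)\lesssim1$ and $J_{\rm Lip}(f_\lambda)\lesssim\lambda$. Apply Theorem 4.1, using $\psi(K_1)\lesssim J^{1-2/d}\sqrt{\log(eJ)}$. ∎

## References

- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.
- F. Biggs, A. Schrab and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.
- S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 2021.
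- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.
- A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 2016.
- A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.
- Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
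- B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. *NeurIPS*, 2009.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
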